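# THE PRICE OF ROW SPARSITY IN ENVELOPE-BASED PARTIAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

The theory of envelope-based sparse partial least squares (Zhu and Su, *Ann. Statist.* **48** (2020) 161–182) requires the whole predictor envelope, and not only the coefficient vector, to be sparse. We measure how much stronger this requirement is. Take a normal regression with one nonzero coefficient, at the root of a $q$-ary tree on which the $p$ predictors form an autoregression with correlation $\rho$, where $0<q\rho^2<1$. For $q\ge2$, fixed $\eta>0$ and $p\ge k^{1+\eta}$, its Kullback–Leibler divergence from the nearest envelope model with $k$ active predictors and any number of components is asymptotic to $\pi^2q\rho^2/\{8(1-q\rho^2)\log_qk\}$. For $q=1$ and $p\ge(1+\eta)k$, the same holds with $k$ in place of $\log_qk$. These orders are the worst possible among normal regressions with one nonzero coefficient, bounded condition number and a precision graph of degree at most $q+1$. In the same examples, as $p\to\infty$, every local minimizer of the $d$-component population envelope criterion has excess risk at least of order $d^{-3}$, whereas that of partial least squares decays geometrically. The divergence bounds extend to generalized linear models with normal predictors.

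*Key words and phrases.* Envelope model, partial least squares, variable selection, lower bound, almost invariant subspace.

## 1. Introduction.

We work with the centered regression

$$
Y=\beta^TX+\varepsilon,\qquad X\sim N(0,\Sigma), \tag{1}
$$

in which $Y\in\mathbb R^r$, $X\in\mathbb R^p$, and $\varepsilon\sim N(0,\Sigma_{Y|X})$ is independent of $X$. Both covariance matrices are positive definite. We write $\Theta=\Sigma^{-1}$, and $\sigma^2=\Sigma_{Y|X}$ when $r=1$.

Envelopes were introduced by Cook, Li and Chiaromonte (2010), and Cook, Helland and Su (2013) identified the predictor envelope as the target of partial least squares (PLS). Zhu and Su (2020) used this link to construct a likelihood-based alternative, called E-SPLS, to the sparse PLS (SPLS) of Chun and Keleş (2010). They proved consistency, selection consistency and an oracle property. In their theory a predictor is inactive when its row in a basis of the envelope vanishes. An inactive predictor has zero coefficients, but the converse can fail.

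A natural improvement would replace sparsity of the envelope by the usual assumption that $\beta$ is sparse. One might expect this to be nearly free when $\Theta$ is sparse and well conditioned. Correlations then decay geometrically with graph distance, so a modest neighborhood of the relevant predictors might seem to support an accurate envelope model. We show that it does not, and obtain three kinds of results.

First, for autoregressive predictors on a chain or tree with one nonzero coefficient, we find the asymptotically exact divergence from the sparse envelope models. On a tree, halving the divergence requires squaring the number of active predictors.

Second, for every regression (1) with bounded condition number and fixed $r$, we construct an approximation with divergence $O(1/R)$ using only predictors within graph distance $R$ of the support of $\beta$. The examples are therefore worst in order among graphs of the same maximal degree.

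Third, we derive two limits on estimation in these examples. On trees, an equally weighted row penalty of the usual size retains $\min(p,n)^{1-o(1)}$ predictors, under the conditions of Theorem 3. With $d$ fixed and $p\to\infty$, no local minimizer of the population criterion has excess risk of smaller order than $d^{-3}$. None of this contradicts a theorem of Zhu and Su, since all predictors in the examples are active in their sense. It limits how far their assumptions can be relaxed.

High-dimensional analyses of PLS, such as Cook and Forzani (2019) and Castelli, Gannaz and Marteau (2024), bound prediction error and do not address this approximation problem. The closest mathematical work is on almost invariant subspaces and on eigenvector delocalization. Von Neumann (1935) constructed almost invariant subspaces by partitioning the spectrum, and Voiculescu (2018) surveys the obstruction caused by absolutely continuous spectrum. Those results do not restrict the number of coordinates used. Brooks and Lindenstrauss (2013) and Ganguly and Srivastava (2021) bound the support of a single eigenvector of a locally tree-like graph. We need subspaces of arbitrary dimension, together with a sharp constant. We know of no earlier lower bound for approximation by sparse envelopes.

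Section 2 reviews the two methods. Section 3 states the main results, Section 4 treats generalized linear models, and Section 5 lists open points. Proofs are in the Appendix.

## 2. Review of PLS and sparse envelopes.

2.1. *PLS.* For a subspace $V\subseteq\mathbb R^p$ of dimension $d$, let $\Gamma$ be an orthonormal basis, $P=\Gamma\Gamma^T$ and $Q=I-P$. When $r=1$, the relative excess risk of regressing on $\Gamma^TX$ is

$$
\ell(V)=\operatorname{Var}(Y\mid\Gamma^TX)/\sigma^2-1 .
$$

Population PLS uses $V_d^{\rm pls}=\operatorname{span}(\Sigma\beta,\dots,\Sigma^d\beta)$ (Helland (1988)). If $\Sigma$ has condition number at most $\kappa$, the standard Chebyshev bound for conjugate gradients gives

$$
\ell(V_d^{\rm pls})\le\frac{4\beta^T\Sigma\beta}{\sigma^2}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2d}. \tag{2}
$$

2.2. *The sparse envelope model and its likelihood.* The envelope model associated with $V$ consists of the laws (1) in which $V$ reduces the predictor covariance and contains the columns of the coefficient matrix. The predictors with nonzero rows in $\Gamma$ are *active*.

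Let $K(V)$ be the minimum of $\mathrm{KL}(\text{true law}\,\|\,F)$ over the laws $F$ in this model. The minimizer has predictor covariance $P\Sigma P+Q\Sigma Q$ and uses the true regression of $Y$ on $\Gamma^TX$. Hence

$$
2K(V)=\Delta(V)+\log\frac{|\Sigma_{Y|\Gamma^TX}|}{|\Sigma_{Y|X}|},\qquad 
\Delta(V)=\log|\Gamma^T\Sigma\Gamma|+\log|\Gamma^T\Theta\Gamma| . \tag{3}
$$

For $r=1$ the second term is $\log\{1+\ell(V)\}$. Up to a constant independent of $V$, $2K(V)$ equals $\log|\Gamma^T\Sigma_{X|Y}\Gamma|+\log|\Gamma^T\Theta\Gamma|$, the population version of the unpenalized E-SPLS objective.

## 3. Approximation by sparse envelopes.

3.1. *Formulation.* Define

$$
K_k=\min\{K(V):V\text{ has at most }k\text{ active predictors}\}.
$$

Both the active set and the dimension of $V$ are free.

Our examples are indexed by the rooted $q$-ary tree of depth $D$. The root predictor $X_o$ is standard normal. Every other predictor is $\rho$ times its parent plus independent $N(0,1-\rho^2)$ noise. The response is

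$$
Y=\beta_0X_o+\varepsilon,\qquad \beta_0\ne0,\qquad a:=\rho\sqrt q\in(0,1). \tag{4}
$$

The parameters $q,\rho,\beta_0,\sigma$ are fixed. For $q=1$ this is the familiar design $\Sigma_{ij}=\rho^{|i-j|}$.

Both $\Theta$ and $\Sigma_{X|Y}^{-1}=\Theta+\beta\beta^T/\sigma^2$ have only $p-1$ nonzero entries below the diagonal. The condition number of $\Sigma$ is at most $(1+a)^2/(1-a)^2$ for every $D$. The exact envelope consists of the vectors that are constant on each level of the tree (Section A.1). For $q\ge2$ it has only $D+1\approx\log_qp$ components, yet all $p$ predictors are active.

Put $R_k=k$ if $q=1$, and $R_k=\log_qk$ if $q\ge2$.

3.2. *Theoretical properties.*

**THEOREM 1.** *In model (4), fix $\eta>0$. As $k\to\infty$, uniformly over depths $D\ge(1+\eta)R_k$,*

$$
K_k=\{1+o(1)\}\frac{C_a}{R_k},\qquad C_a=\frac{\pi^2a^2}{8(1-a^2)} .
$$

On a sufficiently deep tree, divergence $\delta$ therefore requires $q^{\{C_a+o(1)\}/\delta}$ active predictors, although only one predictor has a nonzero coefficient. Additional components do not help. The upper bound also needs a construction. On the chain, spanning the first $k<p$ coordinates gives $K(V)=-\frac12\log(1-\rho^2)$ for every $k$. The subspace that attains $C_a$ instead couples each level near the root with a distant level, through a slowly increasing angle.

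The next result applies to any design. The *precision graph* joins $i\neq j$ when $\Theta_{ij}\ne0$.

**THEOREM 2.** *There is an absolute constant $C$ with the following property. In model (1), let $\Sigma$ have condition number at most $\kappa$, and let $R\ge r$ be an integer. Then some subspace $V\supseteq\operatorname{span}(\beta)$ has all its active predictors within distance $R$ of the nonzero rows of $\beta$ in the precision graph, and satisfies*

$$
K(V)\le Cr^2(\kappa-1)^2/R .
$$

The bound does not depend on $p$, on the signal strength or on the spacing of the eigenvalues.

**COROLLARY 1.** *Fix $q\ge1$ and $\kappa>1$. Let $K_k^*$ be the supremum of $K_k$ over all $p$ and all regressions (1) with $r=1$, one nonzero coefficient, condition number at most $\kappa$ and a precision graph of maximal degree at most $q+1$. For an absolute constant $C$,*

$$
\frac{\pi^2(\sqrt\kappa-1)^2}{32\sqrt\kappa}\le\liminf_{k\to\infty}R_kK_k^*\le\limsup_{k\to\infty}R_kK_k^*\le C(\kappa-1)^2 .
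$$

The lower bound is Theorem 1 with $a=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The upper bound follows from Theorem 2, because a ball of radius $R$ has at most $2R+1$ vertices for $q=1$ and at most $3q^R$ for $q\ge2$.

3.3. *Consequences for estimation.* Given a sample of size $n$, consider

$$
\log|\Gamma^T\widehat\Sigma_{X|Y}\Gamma|+\log|\Gamma^T\widehat\Theta\Gamma|+\lambda\sum_{i=1}^p\|\gamma_i\|,\qquad\Gamma^T\Gamma=I_d, \tag{5}
$$

where $\gamma_i$ is the $i$th row of $\Gamma$. This combines the E-SPLS likelihood with the row penalty in equation (16) of Zhu and Su (2020), using equal weights.

**THEOREM 3.** *In model (4) with $q\ge2$, let $p\to\infty$ with $\log p=O(\log n)$, and use the true dimension $d=D+1$. Suppose that $\widehat\Sigma_{X|Y}$ and $\widehat\Theta$ are symmetric with spectral norm errors $O_p(n^{-c})$, and that $\lambda=n^{-b+o(1)}$, for some $b,c>0$. For each $\eta>0$, with probability tending to one, every global minimizer of (5) has at least $\min(p,n^{2b})^{1-\eta}$ nonzero rows.*

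The SPICE estimators used by Zhu and Su have error $O_p(\sqrt{p\log p/n})$ here (Rothman et al. (2008)). They therefore qualify when $p\le n^{1-c'}$ for some $c'>0$. The customary $\lambda\asymp\sqrt{\log p/n}$ corresponds to $b=1/2$.

By contrast, the marginal covariance of the root with $Y$ exceeds every other in magnitude by a factor of at least $1/\rho$. One-component SPLS, with a fixed relative threshold in $(\rho,1)$, selects the root alone with probability tending to one.

The other way to seek parsimony is to fit few components. The consistency theorems of Zhu and Su for the linear model assert that a good local minimizer exists. A bound for global minimizers alone would leave an extension of those theorems open, so the next result covers all local minimizers.

**THEOREM 4.** *In model (4) there is a constant $c>0$, depending only on $q$, $\rho$ and $\beta_0/\sigma$, with the following property. Fix $d\ge1$, and for each large $D$ let $V_D$ be any local minimizer of $K$ among $d$-dimensional subspaces. Then*

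$$
\liminf_{D\to\infty}\ell(V_D)\ge c\,d^{-3}.
$$

*For every $D$, on the other hand, $\ell(V_d^{\rm pls})\le4(\beta_0/\sigma)^2a^{2d}$.*

Theorem 4 applies to any envelope estimator whose limit as $n\to\infty$ is a local minimizer of $K$. Cook, Helland and Su (2013) argued that likelihood estimation is less sensitive than PLS to the number of components. When that number is too small, the comparison can reverse by an exponential factor.

## 4. Extension to generalized linear models.

Keep $X$ normal, and let $Y$ given $X$ belong to a nondegenerate natural exponential family. Assume that the natural parameter is a continuous, strictly monotone function of $\alpha+\beta^TX$, mapping $\mathbb R$ into the interior of the parameter space. This covers logistic, probit and Poisson log-linear regression. Define $K(V)$ and $K_k$ by minimizing the divergence over the corresponding envelope models, as formulated in Section 4 of Zhu and Su (2020).

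**THEOREM 5.** *In this setting Theorem 2 holds with $r=1$. For the predictors of model (4) and a fixed linear predictor $\alpha+\beta_0X_o$ with $\beta_0\neq0$, Theorem 1 holds with the same constant $C_a$.*

To first order, the price of sparsity in these examples depends on neither the family nor the link.

## 5. Discussion.

Sparsity of both $\beta$ and $\Theta$ guarantees only a slowly improving approximation by sparse envelopes. Row sparsity of the envelope is thus a separate modeling assumption, even as an approximation.

Three questions remain. We have not shown that the tree attains the exact worst-case constant in Corollary 1. We do not claim that the exponent in Theorem 4 is optimal. Finally, Theorem 3 does not cover adaptive weights. Such weights can force a smaller active set, but the resulting model is still subject to Theorem 1.

## APPENDIX: PROOFS

Write $H=\log\Sigma$, $[G,P]=GP-PG$, $A=\Gamma^T\Sigma\Gamma$ and $B=\Gamma^T\Theta\Gamma$. Real spaces are complexified when needed. Constants may depend on $q,\rho,\beta_0/\sigma$, except in Section A.3, where they are absolute.

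### A.1. Preliminaries.

**LEMMA 1.** *Let $\Psi(V)=-\operatorname{tr}(P\Sigma Q\Theta P)$. Then*

$$
\log\big(1+\tfrac12\|[H,P]\|_F^2\big)\le\Delta(V)\le\Psi(V)\le\|Q\Theta P\|_F^2/\lambda_{\min}(\Theta)^2 .
$$

*For a Lipschitz function $\phi$ and a spectral projection $E$ of $H$,*

$$
\|[\phi(H),P]E\|_F\le\operatorname{Lip}(\phi)\|[H,P]E\|_F. \tag{6}
$$

*Proof.* Since $B\succeq A^{-1}$, the eigenvalues of $AB$ are $1+t_i$ with $t_i\ge0$. Moreover $\sum t_i=\operatorname{tr}(AB)-d=\Psi$. Thus $\log(1+\Psi)\le\Delta\le\Psi$. In an eigenbasis of $H$, with eigenvalues $x_j$ and $\lambda_j=e^{-x_j}$,

$$
\Psi=\sum_{j,l}\{\cosh(x_j-x_l)-1\}P_{jl}^2=\sum_{j,l}\frac{(\lambda_j-\lambda_l)^2}{2\lambda_j\lambda_l}P_{jl}^2 .
$$

The entries of $[\phi(H),P]$ are $\{\phi(x_j)-\phi(x_l)\}P_{jl}$, and $\|[\Theta,P]\|_F^2=2\|Q\Theta P\|_F^2$. All claims follow. ∎

The next lemma is a variant of the Mandelstam–Tamm (1945) inequality. We will combine it with Plancherel's identity, as in Kato's (1966) theory of smooth operators.

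**LEMMA 2.** *Let $G$ be self-adjoint, $\psi_t=e^{itG}\psi$ and $\alpha(t)=\arccos(\|P\psi_t\|/\|\psi\|)$. Then*

$$
\|\psi\|^2\{\alpha(T)-\alpha(0)\}^2\le T\int_0^T\|[G,P]\psi_t\|^2\,dt .
$$

*Proof.* Take $\|\psi\|=1$. Put $f=\|P\psi_t\|^2$ and $z=|\langle Q\psi_t,GP\psi_t\rangle|$. Then $|f'|\le2z$, while $z^2\le(1-f)\|QGP\psi_t\|^2$ and $z^2\le f\|PGQ\psi_t\|^2$. Multiply these two inequalities by $f$ and $1-f$, respectively, and add. This gives $f'^2\le4f(1-f)\|[G,P]\psi_t\|^2$, so $|\alpha(T)-\alpha(0)|\le\int_0^T\|[G,P]\psi_t\|dt$. Apply Cauchy–Schwarz. ∎

Both lemmas also hold for bounded operators on a Hilbert space and $P$ of finite rank, with sums replaced by spectral integrals.

*Structure of model (4).* Let $e_j$ be the indicator of level $j$, scaled to unit length. Define $J$ by

$$
(1-\rho^2)\Theta=(1+a^2)I-aJ .
$$

The autoregressive density shows that $J$ has nonnegative entries and, with $c_0=a/q$,

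$$
Je_0=c_0e_0+e_1,\qquad Je_j=e_{j-1}+e_{j+1}\ \ (0<j<D),\qquad Je_D=e_{D-1}+ae_D. \tag{7}
$$

The envelope is therefore $\operatorname{span}(e_0,\dots,e_D)$. The positive vector $y=\sum_je_j$ satisfies $Jy\le2y$, so $\|J\|\le2$. This gives the stated condition number.

Write $J=2\cos\Omega$, with the spectrum of $\Omega$ in $[0,\pi]$. Then $H=h(\Omega)$, where

$$
h(\omega)=\log\frac{1-\rho^2}{1+a^2-2a\cos\omega}.
$$

This function is strictly decreasing, and $h'(\omega)=-2\sum_{j\ge1}a^j\sin j\omega$. Hence

$$
\int_0^\pi h'(\omega)^2d\omega=\frac{2\pi a^2}{1-a^2}. \tag{8}
$$

Let $\vartheta(\omega)=\arg(e^{i\omega}-c_0)$ and $p_j(\omega)=\sin(j\omega+\vartheta)/\sin\vartheta$. These are the classical Bernstein–Szegő polynomials in $\cos\omega$. Since $\sin(\vartheta-\omega)=c_0\sin\vartheta$, they obey the first two recursions in (7). Thus $e_j=p_j(\Omega)e_0$ for $j\le D$.

The $p_j$ are orthonormal for the density $w(\omega)=(2/\pi)\sin^2\vartheta$ on $[0,\pi]$. Indeed, with $z=e^{i\omega}$, the function

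$$
e^{i\{(j+l)\omega+2\vartheta\}}=z^{j+l+1}\frac{z-c_0}{1-c_0z}
$$

has mean zero on the circle. The moments $e_0^TJ^je_0$ with $j\le2D$ do not involve the last diagonal entry in (7). Therefore

$$
e_0^T\phi(\Omega)e_0=\int_0^\pi\phi\,w\,d\omega\quad\text{for cosine polynomials $\phi$ of degree at most }2D. \tag{9}
$$

### A.2. Proof of Theorem 1.

*Upper bound.* We use the folding operation underlying local cosine bases (Malvar (1990), Coifman and Meyer (1991)). Let $N=2d-1\le D$ and $\delta=\pi/(2N)$. For $0\le j\le N$, put

$$
u_j=\cos(j\delta)e_j+\sin(j\delta)e_{N-j},\qquad v_j=-\sin(j\delta)e_j+\cos(j\delta)e_{N-j}.
$$

Then $u_{N-j}=u_j$ and $v_{N-j}=-v_j$. The orthonormal vectors $u_0,\dots,u_{d-1}$ span a space $V^{(N)}$ that contains $e_0$, is orthogonal to every $v_j$, and is supported on levels $0,\dots,N-1$. With $v_{-1}=0$, (7) gives $QJu_j=\sin\delta\,(v_{j-1}-v_{j+1})$. Consequently

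$$
\Psi(V^{(N)})=\frac{a\sin\delta}{1-\rho^2}\sum_{j=0}^{d-1}u_j^T\Sigma(v_{j-1}-v_{j+1}). \tag{10}
$$

The variables $e_j^TX$ form an autoregression with coefficient $a$, innovation variance $1-\rho^2$ and initial variance one. So

$$
e_j^T\Sigma e_l=sa^{|j-l|}+(1-s)a^{j+l},\qquad s=\frac{1-\rho^2}{1-a^2}.
$$

For $0\le j<d$ and $l=j\pm1\ge0$, it follows that

$$
u_j^T\Sigma v_l=sa\sin\{(j-l)\delta\}+sa^{N-j-l}\sin\{(N-j-l)\delta\}+O(l\delta a^l+a^{N-l}).
$$

The last two terms contribute $O(\delta)$ in total to the sum in (10), and the first contributes $Nsa\sin\delta$. By Lemma 1,

$$
K(V^{(N)})\le\tfrac12\Psi(V^{(N)})=C_a/N+O(N^{-2}). \tag{11}
$$

Take $N$ to be the largest odd integer not exceeding $R_k$. Then at most $k$ predictors are active.

*Lower bound.* Let $k\to\infty$ along any sequence with $D\ge(1+\eta)R_k$, and let $V$ attain $K_k$. By (3), (11) and Lemma 1,

$$
\|[H,P]\|_F\to0,\qquad\|Qe_0\|\to0. \tag{12}
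$$

The second statement uses $\ell(V)\ge(\beta_0/\sigma)^2\lambda_{\min}(\Sigma)\|Qe_0\|^2$.

We will show that, in each narrow frequency band, a wave starting nearly inside $V$ becomes nearly orthogonal to $V$ within time about $R_k$. Fix $0<\epsilon<\min(\eta,1)$.

*Step 1: two levels nearly orthogonal to $V$.* For large $k$ there are positive integers $T$ and $m\le m_0(\epsilon)$ such that

$$
T+m\le(1+\epsilon)R_k+2,\qquad\|Pe_T\|+\|Pe_{T+m}\|\to0. \tag{13}
$$

For $q\ge2$ we have $\|Pe_j\|^2\le kq^{-j}$, so take $T=\lceil(1+\epsilon)R_k\rceil$ and $m=1$. For $q=1$, at least $\epsilon k-1$ sites in $[1,(1+\epsilon)k]$ are inactive, and two of them lie within a bounded distance of each other. In both cases $D-T$ is at least a fixed positive multiple of $D$.

*Step 2: a wave in one frequency band.* Fix a closed interval $S\subset(0,\pi)$ on which $\sin j\omega\ne0$ for all $1\le j\le m_0$. Choose a real smooth function $\chi$, supported in $S$, with $\chi^2w\le1$ and $\int\chi^2w\ge(1-\epsilon)|S|$. Set

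$$
\psi_t=e^{it\Omega}\chi(\Omega)e_0 .
$$

A smooth function supported in $S$ is a Lipschitz function of $h(\omega)$. Hence (6) and (12) give $\|Q\psi_0\|\to0$.

The identity $e^{-ix}\sin m\omega=\sin(x+m\omega)-e^{im\omega}\sin x$, with $x=T\omega+\vartheta$, yields

$$
\psi_{-T}=\phi(\Omega)\big(e_{T+m}-e^{im\Omega}e_T\big),\qquad\phi=\frac{\chi e^{i\vartheta}\sin\vartheta}{\sin m\omega}.
$$

The functions $\phi$ and $\phi e^{im\omega}$ are smooth, are supported in $S$, and range over a fixed finite set. By (6), (12) and (13), $\|P\psi_{-T}\|\to0$. Complex conjugation gives $\|P\psi_T\|\to0$.

*Step 3: a Plancherel bound at finite depth.* Integration by parts shows that the $j$th cosine coefficient of $\chi^2e^{iu\omega}$ is $O\{(1+|j-|u||)^{-4}\}$. For $|u|\le2T$, the coefficients with $j>2D$ therefore sum absolutely to $O(D^{-3})$. By (9), uniformly for $|t|,|t'|\le T$,

$$
\langle\psi_{t'},\psi_t\rangle=\int_0^\pi e^{i(t-t')\omega}\chi^2w\,d\omega+O(D^{-3}).
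$$

In particular $\|\psi_0\|^2\ge(1-\epsilon)|S|-o(1)$. Since $\chi^2w\le1$, this Gram kernel has operator norm at most $2\pi+o(1)$ on $L^2[-T,T]$. Equivalently,

$$
\int_{-T}^T|\langle y,\psi_t\rangle|^2dt\le\{2\pi+o(1)\}\|y\|^2\quad\text{for all }y.
$$

Let $E_S$ be the spectral projection of $\Omega$ for $S$, so that $\psi_t=E_S\psi_t$. For any matrix $M$, apply the last bound to the rows of $ME_S$ to obtain

$$
\int_{-T}^T\|M\psi_t\|^2dt\le\{2\pi+o(1)\}\|ME_S\|_F^2. \tag{14}
$$

*Step 4: summation over bands.* Let $G$ be $\Omega$ with its eigenvalues clipped to $S$. Then $\psi_t=e^{itG}\psi_0$, and $G$ is a function of $H$ with Lipschitz constant $1/\min_S|h'|$. By Step 2, the angle in Lemma 2 changes by $\pi/2-o(1)$ on each of $[-T,0]$ and $[0,T]$. Combining that lemma with (14) and (6) gives

$$
\|[H,P]E_S\|_F^2\ge\{1-\epsilon-o(1)\}\frac{\pi}{4T}|S|\min_Sh'^2 .
$$

Sum over a fixed finite family of disjoint intervals of this kind, chosen so that $\sum|S|\min_Sh'^2\ge(1-\epsilon)\int_0^\pi h'^2$. Lemma 1, (8) and (13) now give

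$$
\liminf R_kK_k\ge\frac{(1-\epsilon)^2}{1+\epsilon}\cdot\frac{\pi}{16}\cdot\frac{2\pi a^2}{1-a^2}.
$$

Let $\epsilon\downarrow0$. ∎

### A.3. Proof of Theorem 2.

The following is a polynomial version of von Neumann's construction. The difficulty is that the spectral measure is arbitrary, so a smooth partition of unity may give a badly conditioned basis.

**LEMMA 3.** *Let $M$ be symmetric with spectrum in an interval of length $L$, let $y\neq0$, and let $R\ge1$ be an integer. There is a subspace $V$ with $y\in V\subseteq\operatorname{span}(y,My,\dots,M^Ry)$ and $\|QMP\|_F^2\le CL^2/R$.*

*Proof.* After an affine change, $M=\cos\Omega$ with the spectrum of $\Omega$ in $[0,\pi]$. Let $\nu$ be the spectral measure of $\Omega$ at $y$. Split $[0,\pi]$ into equal intervals $S_1,\dots,S_m$, and write $\nu_j=\nu(S_j)$ and $\langle j\rangle=1+|j|$.

*Peaks.* Define $F_j=\max_l\nu_l\langle j-l\rangle^{-4}>0$. Since $\langle i+j\rangle\le\langle i\rangle\langle j\rangle$, we have $F_j\le\langle j-l\rangle^4F_l$. Call $i$ a peak if $F_i=\nu_i$. An index $l$ attaining the maximum in $F_j$ is a peak, because $F_l\le\langle j-l\rangle^4F_j=\nu_l$.

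Choose a maximal set $\mathcal P$ of peaks with mutual distances at least three. Assign to every $j$ an element $\tau(j)\in\mathcal P$ as follows. If $|j-i|\le1$ for some $i\in\mathcal P$, put $\tau(j)=i$. Otherwise choose $\tau(j)$ within distance two of an index attaining $F_j$. In either case

$$
F_j\le3^8\nu_{\tau(j)}\langle j-\tau(j)\rangle^{-4}. \tag{15}
$$

*Polynomials.* Let $\mathcal K(t)$ be proportional to $\{\sin(Nmt/2)/\sin(t/2)\}^{10}$, with integral one on the circle. The absolute integer $N$ is chosen below. This kernel has degree at most $5Nm$, and its mass outside $[-u,u]$ is at most $C(Nmu)^{-9}$.

Let $\chi_j$ be its convolution with the indicator of $S_j\cup(-S_j)$. The $\chi_j$ are nonnegative cosine polynomials with sum one. On $S_l$ they satisfy

$$
\chi_j\le C\langle j-l\rangle^{-8},\qquad\text{and}\qquad\chi_j\le CN^{-9}\langle j-l\rangle^{-8}\ \text{ if }|j-l|\ge2 .
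$$

For $i\in\mathcal P$ put $\phi_i=\sum_{j:\tau(j)=i}\chi_j$, and let $V$ be spanned by the vectors $y_i=\nu_i^{-1/2}\phi_i(\Omega)y$. Since $\sum_i\phi_i=1$, we have $y\in V$.

*Conditioning.* Let $f=\sum_ic_i\phi_i$. On $S_i$, for $i\in\mathcal P$,

$$
f-c_i=\sum_{|j-i|\ge2}\chi_j\,(c_{\tau(j)}-c_i).
$$

Use Cauchy–Schwarz, then $\nu_i\le\langle j-i\rangle^4F_j$, and then (15):

$$
\sum_{i\in\mathcal P}\int_{S_i}(f-c_i)^2d\nu
\le CN^{-18}\Big\{\sum_i\nu_ic_i^2+\sum_jF_jc_{\tau(j)}^2\Big\}
\le C'N^{-18}\sum_i\nu_ic_i^2 .
$$

Choose $N$ so that $C'N^{-18}\le1/4$. The triangle inequality on $\bigcup_{i\in\mathcal P}S_i$ gives $\int f^2d\nu\ge\frac14\sum_i\nu_ic_i^2$. Thus the Gram matrix of the $y_i$ is at least $I/4$.

*Localization.* Pick $\omega_i\in S_i$. Since $\phi_i^2\le\phi_i$ and $\nu_l\le\langle j-l\rangle^4F_j$,

$$
\begin{aligned}
\int(\omega-\omega_i)^2\phi_i^2d\nu
&\le\frac C{m^2}\sum_{j:\tau(j)=i}\sum_l\nu_l\langle l-i\rangle^2\langle j-l\rangle^{-8}\\
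&\le\frac C{m^2}\sum_{j:\tau(j)=i}F_j\langle j-i\rangle^2\le\frac{C\nu_i}{m^2}.
\end{aligned}
$$

The last step uses (15). It follows that

$$
\|QMP\|_F^2\le4\sum_{i\in\mathcal P}\|(M-\cos\omega_i)y_i\|^2\le C/m .
$$

Take $m=\lfloor R/(5N)\rfloor$. If $R<5N$, take $V=\operatorname{span}(y)$ instead. ∎

To prove the theorem, let $R'=\lfloor R/r\rfloor$ and $V_0=\{0\}$. At step $j$, apply Lemma 3 with degree $R'$ to the compression of $\Theta$ to $V_{j-1}^\perp$ and to the vector $Q_{j-1}\beta_j$, where $\beta_j$ is the $j$th column of $\beta$. Add the resulting space to $V_{j-1}$ to get $V_j$. If the vector is zero, put $V_j=V_{j-1}$.

Multiplication by $\Theta$ enlarges a support by at most one graph step, and $Q_{j-1}$ alters only coordinates active in $V_{j-1}$. By induction, $V_j$ is supported within distance $jR'$ of the support of $\beta$. Each step increases $\|Q\Theta P\|_F^2$ by at most $C\{\lambda_{\max}(\Theta)-\lambda_{\min}(\Theta)\}^2/R'$. Since $V_r\supseteq\operatorname{span}(\beta)$, we have $2K(V_r)=\Delta(V_r)$, and Lemma 1 completes the proof. ∎

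### A.4. Proof of Theorem 3.

We may assume $\eta<1$. Put $R=\log_q\min(p,n^{2b})$. Then $R\to\infty$, $R=O(\log n)$ and $D\ge R-1$. Uniformly in $\Gamma$, the two determinant terms in (5) equal $2K(V)$ plus a constant, with error $O_p(dn^{-c})=o_p(1/R)$.

Let $N$ be the largest odd integer not exceeding $(1-\eta/2)R$. Extend $V^{(N)}$ to dimension $d$ by adjoining normalized differences of disjoint pairs of sibling leaves. There are enough pairs for large $D$. These differences are eigenvectors of $\Theta$ orthogonal to every $e_j$, so $K$ is unchanged. The penalty of the extended space is at most

$$
\lambda\Big(\sum_{j<N}q^{j/2}+\sqrt2\,d\Big)\le n^{-b\eta/2+o(1)}=o(1/R).
$$

By (11), every global minimizer $\widehat V$ satisfies

$$
K(\widehat V)\le\frac{C_a+o_p(1)}{(1-\eta/2)R}.
$$

By Theorem 1, every subspace with at most $q^{(1-\eta)R}$ active predictors has $K\ge\{C_a-o(1)\}/\{(1-\eta)R\}$. The two bounds are incompatible with probability tending to one. ∎

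### A.5. Proof of Theorem 4.

The PLS bound is (2). For the lower bound we test the optimality conditions against a contraction of the spectrum, in the spirit of Pohozaev's (1965) identity.

Rescale $X$ so that $h$ maps $[0,\pi]$ onto a symmetric interval $S=[-L,L]$. This changes neither $K$ nor $\ell$. Put $b=\Sigma^{1/2}\beta/\sigma$. By (9), the spectral measure of $H$ at $b$ converges weakly as $D\to\infty$. The change of variable $x=h(\omega)$ shows that the limit has density

$$
g(x)=(L^2-x^2)^{1/2}g_0(x),
$$

where $g_0$ is smooth and positive on $S$.

*Step 1: optimality conditions.* At $V_D$, put $\xi=A^{-1}\Gamma^T\Sigma^{1/2}b$ and $z=b-\Sigma^{1/2}\Gamma\xi$, so that $\ell=\|z\|^2$. Let $\theta=1/(1+\ell)$. For any $p\times d$ matrix $Z$ of full rank,

$$
2K(\operatorname{span}Z)=\log|Z^T\Sigma Z|+\log|Z^T\Theta Z|-2\log|Z^TZ|+\log\big(1+\min_u\|b-\Sigma^{1/2}Zu\|^2\big).
$$

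Stationarity at $Z=\Gamma$ reads

$$
\Sigma\Gamma(A^{-1}+\theta\xi\xi^T)+\Theta\Gamma B^{-1}-2\Gamma=\theta\Sigma^{1/2}b\xi^T. \tag{16}
$$

Next take $Z=\Gamma+tyu^T$, where $y$ is a unit vector orthogonal to the $3d+1$ columns of $\Gamma$, $\Sigma\Gamma$, $\Theta\Gamma$ and $\Sigma^{1/2}b$. The coefficient of $t^2$ must be nonnegative for every $u$. This gives

$$
(y^T\Sigma y)(A^{-1}+\theta\xi\xi^T)+(y^T\Theta y)B^{-1}-2I\succeq0. \tag{17}
$$

Since $g>0$ inside $S$, the number of eigenvalues of $H$ in any subinterval tends to infinity. So $y$ can be chosen with spectral support shrinking to any given $x\in S$.

*Step 2: passage to the limit.* Let $E(dx)$ denote the spectral resolution of $H$. Choose a subsequence along which $\ell$ tends to its lower limit and the positive semidefinite matrix measures $(\Gamma,b)^TE(dx)(\Gamma,b)$ converge weakly to $\mathsf M$. Realize $\Gamma$ and $b$ as the constant coordinate vectors in $L^2(\mathsf M)$, with $H$ acting as multiplication by $x$. We keep the same notation for the limits.

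The quantities $A,B,\xi,\ell,\Delta$ converge. Equation (16) persists, because the squared norm of its residual is a continuous function of the matrix measure. By (17),

$$
N(x):=e^x(A^{-1}+\theta\xi\xi^T)+e^{-x}B^{-1}-2I\succeq0\qquad(x\in S).
$$

*Step 3: a lower bound on $\Delta$.* Let $\psi$ be the unit vector proportional to $\Sigma^{-1/2}b$. Its spectral density is bounded. Plancherel's identity therefore gives a constant $\Lambda$ with

$$
\int_{\mathbb R}\|Me^{itH}\psi\|^2dt\le\Lambda\|M\|_F^2
$$

for every operator $M$ of finite rank. Also $\|Q\psi\|^2\le C\ell$. If $\|Q\psi\|>1/2$, the theorem follows at once.

Otherwise $\alpha(0)\le\pi/6$ in Lemma 2. Taking $M=P$ shows that $\|Pe^{iTH}\psi\|\le1/2$, and hence $\alpha(T)\ge\pi/3$, for some $0<T\le4\Lambda d$. Taking $M=[H,P]$ then gives $(\pi/6)^2\le4\Lambda^2d\,\|[H,P]\|_F^2$. By Lemma 1,

$$
\Delta\ge c_1/d. \tag{18}
$$

*Step 4: a pointwise inequality.* The function $\det N(x)$ is a nonzero polynomial in $e^{\pm x}$, so $N$ is invertible outside a finite set. The vector measure $\Gamma^TE(dx)b$ is absolutely continuous with respect to $g(x)dx$. By (16), its density is $\gamma(x)=\theta e^{x/2}N(x)^{-1}\xi$.

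Thus $f(x)=1-e^{x/2}\xi^T\gamma(x)$ is the density of $b^TE(dx)z$ with respect to $g(x)dx$. The identity $b^Tz=\ell$ and Bessel's inequality give

$$
\int fg=\ell,\qquad\int f^2g\le\ell. \tag{19}
$$

Outside the finite set,

$$
W(x):=\begin{pmatrix}N(x)&-\theta e^{x/2}\xi\\-\theta e^{x/2}\xi^T&\theta\{1-f(x)\}\end{pmatrix}=(I,-\gamma)^TN(x)(I,-\gamma)\succeq0 .
$$

For $0<t\le1/4$, integrate $W((1-t)x)$ against $\mathsf M(dx)$ in the trace pairing. The exceptional points contribute nonnegatively, because $N\succeq0$ there and the last row of $\mathsf M$ has no atoms. With $g_t(x)=g\{x/(1-t)\}/(1-t)$, we obtain

$$
\operatorname{tr}(A^{-1}\Gamma^T\Sigma^{1-t}\Gamma)+\operatorname{tr}(B^{-1}\Gamma^T\Theta^{1-t}\Gamma)-2d+\theta\|b-\Sigma^{(1-t)/2}\Gamma\xi\|^2\ge\theta\int fg_t. \tag{20}
$$

*Step 5: comparison of the two sides.* Jensen's inequality, applied in eigenbases of $A$ and $B$, bounds the sum of the two traces by

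$$
\operatorname{tr}A^{-t}+\operatorname{tr}B^{-t}\le2d-t\Delta+Cdt^2 .
$$

The vector in (20) equals $z+(I-\Sigma^{-t/2})(b-z)$, so its norm is at most $\sqrt\ell+Ct$.

For the right side, write $u=L-|x|$. The ratio $(g_t-g)^2/g$ is at most $Cu^{1/2}$ for $u\le2Lt$, and at most $Ct^2u^{-3/2}$ otherwise. Its integral is therefore at most $Ct^{3/2}$. By (19) and Cauchy–Schwarz, $fg_t$ is integrable and

$$
\int fg_t\ge\ell-C\sqrt\ell\,t^{3/4}.
$$

Substituting these bounds in (20) gives

$$
t\Delta\le Cdt^2+C\sqrt\ell\,t^{3/4}.
$$

Choose $t=c_2/d^2$ with $c_2$ small, and use (18). Then $\sqrt\ell\ge c_3t^{1/4}/d$, that is, $\ell\ge cd^{-3}$. ∎

### A.6. Proof of Theorem 5.

The chain rule gives $K(V)=\Delta(V)/2+U(V)$, where $U(V)\ge0$ is the infimum of the expected conditional divergence. The subspaces constructed for both upper bounds contain $\beta$, so $U=0$ for them. The lower bound in Section A.2 used the response only to obtain $\|Qe_0\|\to0$. It remains to deduce this from $U(V)\to0$.

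Let $m(x)=\mathrm E(\arctan Y\mid X_o=x)$. This function is bounded and continuous. It is strictly monotone, because its derivative with respect to the natural parameter is $\operatorname{Cov}(\arctan Y,Y\mid X_o=x)>0$. A fitted conditional law depends on $X$ only through $\Gamma^TX$. Pinsker's inequality therefore gives

$$
U(V)\ge\frac2{\pi^2}\,\mathrm E\operatorname{Var}\{m(X_o)\mid\Gamma^TX\}.
$$

By normality, the right side is a fixed continuous function of $v=\operatorname{Var}(X_o\mid\Gamma^TX)\in[0,1]$, and it is positive for $v>0$. Hence $U(V)\to0$ implies $v\to0$. Finally, $\|Qe_0\|^2\le v/\lambda_{\min}(\Sigma)$. ∎
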